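# A Near-Tight Privacy–Error Tradeoff for Differentially Private Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holds strings $A_1,\ldots,A_m\in\{0,1\}^n$ and publishes one $\epsilon$-differentially private (DP) data structure. A client uses it to estimate the edit distances to a query $B$ that is within $k$ edits of every $A_i$. Hu, Liu, Liu, Song and Zhang obtained additive error $\widetilde O(k/e^{\epsilon/(\log k\log n)})$. We determine the correct exponent up to a constant factor.

- Error $\widetilde O(1+k/e^{\epsilon/84})$ is achievable, with query time $\widetilde O(mk^3+nk)$.
- For one string and no bound on the distance, $\epsilon=O(\log(1/\gamma)+\log\log n)$ suffices for a $(1-\gamma)$-approximation with no additive error.
- Every $\epsilon$-DP data structure has error at least $\Omega(k/(e^{2\epsilon}\log^2k))-1$.

The curator releases a private *set* of strings, together with the noisy distance from the true string to that set. The client measures its own distance to the set and subtracts.

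## 1 Introduction

The edit distance $D_{\rm edit}(A,B)$ is the least number of insertions, deletions and substitutions that turn $A$ into $B$. It is a standard way to compare genomes, texts and event logs, all of which can be sensitive. Hu, Liu, Liu, Song and Zhang [HLL+24] studied its private estimation in the *function release* model. The curator publishes a data structure before seeing any query, and the release must hide each individual bit of the database. Clients may then evaluate as many queries as they like.

We know of two earlier guarantees for queries at distance at most $k$. The edit distance theorem of [HLL+24] gives error $\widetilde O(k/e^{\epsilon/(\log k\log n)})$, which is informative only when $\epsilon=\Omega(\log k\log n)$. Randomized response [War65] on the raw strings gives error $\widetilde O(1+n/e^\epsilon)$, which is informative only when $\epsilon\ge\ln(n/k)$. For $k=n^{1/4}$, say, neither improves on the trivial estimate until $\epsilon$ is of order $\log n$. This leads to the question:

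> *How large a privacy budget is needed to estimate edit distances of size $k$ within error $\alpha$?*

We answer it up to a constant factor for all $1\le\alpha\le k/\log^3n$. Throughout, $\widetilde O(\cdot)$ hides factors polylogarithmic in $m$, $n$ and $1/\beta$.

**Theorem 1.1.** *Let $A_1,\ldots,A_m\in\{0,1\}^n$, $k\in[n]$, $\epsilon>0$ and $\beta\in(0,1/2)$. There is a data structure with the following properties.*

- *It is $\epsilon$-DP.*
- *It is built in expected time $\widetilde O(mnk^2)$ and occupies $\widetilde O(mnk)$ space.*
- *For any $B\in\{0,1\}^n$ with $z_i:=D_{\rm edit}(A_i,B)\le k$ for all $i$, it returns $\widetilde z_1,\ldots,\widetilde z_m$ in time $\widetilde O(mk^3+nk)$. With probability at least $1-\beta$, for all $i$,*
$$|\widetilde z_i-z_i|\le O\big((1+z_i/e^{\epsilon/84})\log^2(mn/\beta)\big).$$

At constant success probability the additive term disappears.

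**Theorem 1.2.** *There is a constant $C$ such that the following holds for $\gamma\in(0,1/2]$ and $\epsilon\ge C\log(\gamma^{-1}\log_2 2n)$. There is an $\epsilon$-DP data structure for $A\in\{0,1\}^n$ that, for any $B\in\{0,1\}^n$, returns with probability at least $0.99$ an integer $\widetilde z$ satisfying*
$$(1-\gamma)D_{\rm edit}(A,B)\le\widetilde z\le D_{\rm edit}(A,B).$$
*Its expected preprocessing time and its query time are $\widetilde O(n^2)$.*

Taking $\gamma=1/(2k)$ shows that distances up to $k$ can be computed *exactly* with $\epsilon=O(\log k+\log\log n)$. Our lower bound holds regardless of time and space.

**Theorem 1.3.** *Let $2\le k\le n$ and $\epsilon>0$. Suppose that an $\epsilon$-DP data structure for one string has error at most $\alpha$ with probability at least $2/3$, for every $A,B\in\{0,1\}^n$ with $D_{\rm edit}(A,B)\le k$. Then*
$$\alpha+1=\Omega\Big(\min\Big\{\frac{k}{e^{\epsilon}\log k},\ \frac{n}{e^{2\epsilon}\log^2k}\Big\}\Big).$$

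**Corollary 1.4.** *For large $n$ and $1\le\alpha\le k/\log^3n$, the least budget that permits error $\alpha$ with probability $0.99$ for one string is $\epsilon=\Theta(\log(k/\alpha))$.*

*Proof.* Theorem 1.2 with $\gamma=\alpha/k$ gives the upper bound. Theorem 1.3 gives $e^{2\epsilon}=\Omega(k/(\alpha\log^2k))=\Omega((k/\alpha)^{1/3})$. ∎

In the example $k=n^{1/4}$, the budget sufficient for error $k/100$ falls from $O(\log n)$ to $O(\log\log n)$.

Our preprocessing time, space and query time exceed those of [HLL+24] by factors of $k^2$, $k$ and $k$. This cost is needed only where the earlier error bound is uninformative. Once $\epsilon\ge\ln n$, randomized response followed by the Landau–Vishkin algorithm [LV88] already gives error $\widetilde O(1)$ with query time $\widetilde O(mk^2+n)$.

**Our approach.** Suppose that the curator releases a noisy copy $Y$ of $A$, along with a noisy value of $D_{\rm edit}(Y,A)$. Although $Y$ is far from $A$, one may hope that the noise cancels in $D_{\rm edit}(Y,B)-D_{\rm edit}(Y,A)$. Long periodic stretches defeat this. If $B$ shortens a long run of zeros by one symbol, the deletion can be placed on a flipped bit, where it costs nothing extra.

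We therefore cut $A$ privately into nearly periodic blocks. For each block we publish a lightly perturbed list of its deviations from the period, with their locations hashed. These lists describe a set $S$ of strings, which takes the place of $Y$. We show that any saving an alignment of $S$ with $B$ makes where $A$ and $B$ agree is also available to $A$, so it cancels. The remaining parts of the alignment have few enough choices for a union bound.

## 2 Related Work

**Differential Privacy.** For Hamming distance, the other problem treated in [HLL+24], private linear sketches were studied earlier in [PS21, Sta21]. Stausholm's analysis [Sta21], applied to a CountSketch with $k$ buckets, gives error $O(\sqrt k)$ at constant $\epsilon$. We therefore consider only edit distance, which Theorem 1.3 shows to be much harder.

Our first step adapts the private partition of Dwork, Naor, Reingold and Rothblum [DNRR15]. Steiner [Ste24] combined the sparse vector technique with approximate periodicity for private pattern matching, where the mechanism knows the pattern.

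Our lower bound uses the Fourier argument of McGregor et al. [MMP+10] for inner products. It also uses the idea of summing over blocks of logarithmic size. Chen, Ghazi, Kumar and Manurangsi [CGKM21] used that idea to prove an $\Omega(n/\log n)$ two-party lower bound for a sum of inner products modulo 2. Splitting a signed weight function into two hard distributions is familiar from the dual polynomial method; see [She11].

**Edit Distance.** Non-private sketches such as [KPS21, KS24] recover the edits themselves, which a private release must hide. Embedding into $\ell_1$ is possible with distortion $\exp(O(\sqrt{\log n\log\log n}))$ [OR07], and a recent preprint [Ope26] gives a matching lower bound. Such embeddings therefore cannot yield Theorem 1.2.

We use the standard fact that two cheap alignments must meet on an aperiodic substring; see, for example, [KPS21]. Our fast queries use a tree of distance matrices, as in dynamic string alignment [CKM20]. Gadgets that let an alignment choose between two offsets are common in fine-grained complexity [BK15].

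## 3 Preliminary

We write $U(i,j]$ for $U[i+1]\cdots U[j]$, and $D_{\rm ham}$ for Hamming distance. Running times count arithmetic operations and draws from standard distributions at unit cost.

### 3.1 Strings and Alignments

A string $U$ has *period* $q$ if $U[i]=U[i+q]$ whenever both are defined. In particular, every $q\ge|U|$ is a period. The infinite repetition of $P$ is $P^\infty$. A string $P$ is *primitive* if it is not a power of a shorter string. In that case, equal length-$|P|$ substrings of $P^\infty$ start at positions congruent modulo $|P|$.

An edit of an alignment *touches* a substring if it involves one of its symbols or falls strictly between two of them. An untouched substring is copied to an equal substring of the other string. An edit touches at most one member of a family of disjoint substrings of one string.

For a set $S$, let $D_{\rm edit}(S,V)=\min_{X\in S}D_{\rm edit}(X,V)$. We use the identity
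$$D_{\rm edit}(X_1X_2,V)=\min_{V=V_1V_2}\big(D_{\rm edit}(X_1,V_1)+D_{\rm edit}(X_2,V_2)\big).\tag{1}$$

### 3.2 Differential Privacy

Two databases are *neighbors* if they differ in one bit of one string. A data structure is *$\epsilon$-DP* if, for every event about its entire published description, the probabilities under two neighbors differ by a factor of at most $e^\epsilon$. Privacy must hold for all databases. As in [HLL+24], accuracy is required for each fixed query.

**Lemma 3.1** (see [DR14, Chapter 3] and [MT07]). *Privacy parameters add under adaptive composition and are preserved by post-processing. Moreover:*

1. *Adding independent ${\rm Lap}(s)$ noise to each coordinate of a vector of $\ell_1$-sensitivity $s$ is $1$-DP. Adding $\xi\in\mathbb Z$ with $\Pr[\xi=j]\propto r^{-|j|}$ to an integer of sensitivity $1$ is $(\ln r)$-DP.*
2. *If every score $d(P)$ has sensitivity $1$, then sampling $P$ with probability proportional to $e^{-\lambda d(P)}$ is $2\lambda$-DP.*
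3. *Add ${\rm Lap}(2)$ to a threshold, and independent ${\rm Lap}(4)$ noise to each of a sequence of sensitivity-$1$ queries. Reporting the index of the first query that reaches the threshold is $1$-DP.*

## 4 Differentially Private Edit Distance Data Structure

We first treat one string $A$. Given $k\in[n]$ and $\beta\in(0,1/2)$, set
$$\Lambda=\lceil4\ln(16n/\beta)\rceil,\qquad D=10\Lambda,\qquad H=4D\Lambda,\qquad w=2k+5H.$$
Let $r$ be an integer with $4H\le r\le4Hk$, and put $T=10r^2$. Note that $r>20000$ and $D\le r$.

**Theorem 4.1.** *Algorithm 1 is $(83\ln r+4)$-DP, uses $\widetilde O(n)$ space, and supports the following operations.*

- *Init$(A)$ takes expected time $\widetilde O(nk)$.*
- *Query$(B)$ takes time $\widetilde O(nk)$. If $z:=D_{\rm edit}(A,B)\le k$, its output $\widetilde z$ satisfies*
  - *$|\widetilde z-z|\le Hz/r+2H$ with probability at least $1-\beta$;*
  - *$(1-2H/r)z\le\widetilde z\le z$ with probability at least $1-\beta-3/r$.*

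The algorithm needs three definitions.

**Patterns.** A *pattern* for $U$ is a binary string $P$ with $1\le|P|\le\min\{2r,|U|\}$. Put $d_U(P)=D_{\rm ham}(U,P^\infty(0,|U|])$ and ${\rm per}(U)=\min_Pd_U(P)$. Thus ${\rm per}(U)=0$ exactly when $U$ has a period at most $2r$.

**Signatures.** Fix a length $L$, a pattern $P$ of length $q$, and a function $h:[n]\to[r^{11}]$. The *defects* of $X\in\{0,1\}^L$ are the positions $x_1<\cdots<x_c$ at which $X$ differs from $P^\infty$. With $x_0=0$, the $j$-th *token* of $X$ is
$$\big(h(x_j),\ \ x_j\bmod qT,\ \ \min\{x_j-x_{j-1},T\},\ \ \min\{L+1-x_j,T\}\big).$$
Tokens lie in an alphabet $\Gamma$ of size at most $2000r^{18}$. The *signature* of $X$ is the list of its first $\min\{c,D\}$ tokens.

**Banded distance.** For $S\subseteq\{0,1\}^n$, put $f(V)=D_{\rm edit}(S,V)$. Let $f^w(V)$ be the same minimum, restricted to alignments in which the numbers of symbols consumed from the two strings never differ by more than $w$.

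---

**Algorithm 1: Private edit distance**

**Init$(A)$**

1. *Partition.* Scan $A$ from left to right. On opening a block, draw a threshold $2\Lambda+1+{\rm Lap}(2)$. After each symbol, close the current block $U$ if ${\rm per}(U)+{\rm Lap}(4)$ reaches the threshold, or if $A$ has ended. Publish the boundaries $0=a_0<\cdots<a_N=n$. Write $U_b=A(a_{b-1},a_b]$.
2. *Patterns.* For each $b$, sample a pattern $P$ with probability proportional to $(2r)^{-2d_{U_b}(P)}$. Publish its primitive root $P_b$.
3. *Signatures.* Do the following independently for each $b$.
   - Publish $h_b$, drawn from a universal family with collision probability at most $r^{-11}$. Compute the signature of $U_b$ with respect to $P_b$ and $h_b$.
   - Draw $G\ge0$ with $\Pr[G=g]=(1-r^{-6})r^{-6g}$.
   - Apply to the signature $G$ independent uniform operations from $\{\text{insert},\text{delete},\text{replace}\}\times[D]\times\Gamma$. Skip any operation that is undefined or would make the length exceed $D$. Publish the result $\sigma_b$.
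4. *Offset.* Let $S_b$ be the set of strings of length $|U_b|$ with at most $D$ defects and signature $\sigma_b$. If there are none, let $S_b=\{P_b^\infty(0,|U_b|]\}$. Let $S=S_1S_2\cdots S_N$ be the set of concatenations. Publish $\tau=f^w(A)+\xi$, where $\Pr[\xi=j]\propto r^{-|j|}$.

**Query$(B)$:** return $f^w(B)-\tau$.

---

The set $S$ is determined by the output of Steps 1–3, so the client can evaluate $f^w$. We analyze time, privacy and utility in turn.

### 4.1 Time Complexity

**Lemma 4.2.** *The set $S$ is accepted by a layered automaton with $n+1$ layers and $O(D)$ states per layer. The time and space bounds of Theorem 4.1 hold.*

*Proof.* Within a block, a state records how many defects have been read. It also records whether the latest defect (or position $0$, if there is none) is less than $T$ positions back. If so, its exact position is determined by the layer and by the residue modulo $qT$ in its token. The state therefore determines the token that a defect at the next position would have, and this can be compared with $\sigma_b$. There are at most $2(D+1)$ states per layer, and reachability decides whether any string is accepted. Join the automata of the blocks in series.

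The value $f^w(V)$ is a shortest path in an acyclic graph. Its nodes are pairs (state in layer $i$, position $j$ of $V$) with $|i-j|\le w$, and each node has $O(1)$ outgoing arcs. Computing it takes $O(nwD)=\widetilde O(nk)$ time.

For Steps 1 and 2, count the zeros and ones in each residue class modulo each $q\le2r$. These counts give ${\rm per}$, and for fixed $q$ the sampling weights factor over the classes. Both steps take $O(nr)=\widetilde O(nk)$ time. Step 3 takes expected time $\widetilde O(n)$. Each block stores its pattern and $\widetilde O(1)$ further bits. ∎

### 4.2 Privacy Guarantee

**Lemma 4.3.** *Algorithm 1 is $(83\ln r+4)$-DP.*

*Proof.* The probability of a given partition is a product of one factor per block, and each factor depends only on the bits of its block. Flipping a bit changes one factor. Since ${\rm per}$ has sensitivity $1$, Step 1 is $1$-DP by Lemma 3.1(3).

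Given the partition, only one block is affected, so Step 2 is $4\ln(2r)$-DP.

In Step 3, flipping a bit inserts or deletes one token and alters at most the next token. Truncation to length $D$ accounts for at most one more operation. The two signatures are thus at most three operations apart, through lists of length at most $D$ (perform any deletion first).

There are $3D|\Gamma|\le r^{20}$ operations. If $\sigma$ and $\sigma'$ are one operation apart, then the memorylessness of $G$ gives, for every output $y$,
$$\Pr[y\mid\sigma]\ge r^{-6}\cdot r^{-20}\cdot\Pr[y\mid\sigma'].$$
Hence Step 3 is $(78\ln r)$-DP.

For fixed $S$, flipping a bit of $A$ changes the cost of each alignment path by at most $1$. So Step 4 is $(\ln r)$-DP. The total is $83\ln r+1+4\ln2<83\ln r+4$. ∎

### 4.3 Utility Guarantee

We begin with two lemmas about single blocks. Their proofs are in Appendix A.

**Lemma 4.4.** *With probability at least $1-\beta/4$, no $U_b$ with $b<N$ has a period at most $2r$, and every $U_b$ has at most $D$ defects.*

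Fix an outcome of Steps 1 and 2 with these properties. The sets $S_b$ are then independent. Put $f_b(V)=D_{\rm edit}(S_b,V)$, and define the *loss*
$$\lambda_b(V)=D_{\rm edit}(U_b,V)-\big(f_b(V)-f_b(U_b)\big).$$
Every member of $S_b$ is within Hamming distance $2D$ of $U_b$. The triangle inequality gives
$$|f_b(V)-D_{\rm edit}(U_b,V)|\le2D,\qquad0\le\lambda_b(V)\le4D,\qquad\lambda_b(U_b)=0.\tag{2}$$

**Lemma 4.5.** *For each fixed $V$ with $D_{\rm edit}(U_b,V)\le r$, we have $\Pr[\lambda_b(V)\ne0]\le1/(45r^5)$.*

Now fix $B\in\{0,1\}^n$. A *walk* on blocks $s+1,\ldots,t$ is a sequence $0\le p_s\le\cdots\le p_t\le n$. Its *endpoints* are $(s,p_s)$ and $(t,p_t)$, and it is *full* if these are $(0,0)$ and $(N,n)$.

The *step* $(b,p_{b-1},p_b)$ assigns the string $V_b=B(p_{b-1},p_b]$ to block $b$. It has cost $D_{\rm edit}(U_b,V_b)$ and loss $\lambda_b(V_b)$. The cost and loss of a walk are the sums over its steps. By (1), every full walk costs at least $D_{\rm edit}(A,B)$, and $f(B)$ is the minimum of $\sum_bf_b(V_b)$ over full walks.

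An interval $(i,j]$ of blocks is *closed* for a walk if $A(a_i,a_j]=B(p_i,p_j]$. A walk is *reduced* if every step inside a closed interval has cost zero. Subwalks of a reduced walk are reduced.

The next lemma is the cancellation described in the introduction.

**Lemma 4.6.** *Let $\omega$ be a full walk attaining $f(B)$. There is a reduced full walk $\rho$ with*
$$f(B)-f(A)\ge{\rm cost}(\rho)-{\rm loss}(\rho).\tag{3}$$
*For any block $b^*$, there is also a full walk satisfying (3) that has the same step as $\omega$ on $b^*$, and whose parts before and after $b^*$ are reduced.*

*Proof.* Choose a family $\mathcal F$ of disjoint closed intervals of $\omega$ that covers as many blocks as possible. Within each $(i,j]\in\mathcal F$, reset $p_b$ to $p_i+a_b-a_i$. This keeps $p_i$ and $p_j$, and makes all steps in the interval cost zero. Call the resulting walk $\rho$.

Let $V_b$ be the strings assigned by $\omega$. On each interval of $\mathcal F$, they concatenate to the corresponding substring of $A$. We may therefore split $A$ into the strings $V_b$ on covered blocks and $U_b$ on uncovered blocks. By (1),
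$$f(A)\le\sum_{b\text{ covered}}f_b(V_b)+\sum_{b\text{ uncovered}}f_b(U_b).$$
Subtracting this from $f(B)=\sum_bf_b(V_b)$ gives
$$f(B)-f(A)\ge\sum_{b\text{ uncovered}}\big(f_b(V_b)-f_b(U_b)\big)={\rm cost}(\rho)-{\rm loss}(\rho).$$

Suppose that a closed interval $I$ of $\rho$ contains a step of positive cost. That step is on an uncovered block. Enlarge $I$ to contain every member of $\mathcal F$ that it meets. This adds only zero-cost steps, so $I$ stays closed for $\rho$. The walks $\rho$ and $\omega$ now agree at both ends of $I$, so $I$ is closed for $\omega$. Replacing the members of $\mathcal F$ inside $I$ by $I$ covers more blocks, a contradiction. Hence $\rho$ is reduced.

For the last assertion, run the same argument using only intervals that avoid $b^*$. ∎

Cheap reduced walks have few places in which to make edits, however large $n$ is.

**Lemma 4.7.** *Fix two endpoints. Altogether, the reduced walks of cost at most $r$ between them contain at most $45r^4$ distinct steps of positive cost.*

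*Proof.* Fix one such walk $\pi$, and let $\rho$ be any such walk. A step changes the offset $p_b-a_b$ by at most its cost. Both walks therefore keep their offsets within $r$ of the common initial offset.

Call a block $b<N$ *shared* if both walks have cost zero on it. On a shared block the two steps are identical. Otherwise $U_b$ would occur in $B$ at two distinct positions at most $2r$ apart, and so would have a period at most $2r$. At most $2r+1$ blocks of the walks are not shared.

Let $I$ be a maximal interval of unshared blocks. The walks agree at both ends of $I$. If $\pi$ has cost zero on $I$, then $I$ is closed for $\rho$, so $\rho$ also has cost zero on $I$.

Thus every positive-cost step of $\rho$ is within $2r$ blocks of a positive-cost step of $\pi$. This leaves at most $r(4r+1)\le5r^2$ blocks, each with at most $(2r+1)^2\le9r^2$ possible steps. ∎

**Lemma 4.8.** *With probability at least $1-\beta/8$, every reduced walk $\rho$ satisfies*
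$${\rm loss}(\rho)\le H\big(1+{\rm cost}(\rho)/r\big).\tag{4}$$
*With probability at least $1-1/r$, every reduced full walk of cost at most $r$ has loss zero.*

*Proof.* Fix two endpoints. The steps counted in Lemma 4.7 do not depend on the randomness of Step 3. Call a block *bad* if one of these steps on it has nonzero loss. Blocks are bad independently, and by Lemma 4.5 the probabilities sum to at most $1/r$. This proves the second assertion.

A union bound over sets of $\Lambda$ blocks shows that at least $\Lambda$ blocks are bad with probability at most $r^{-\Lambda}$. There are at most $(n+1)^4$ pairs of endpoints, and $(n+1)^4r^{-\Lambda}\le\beta/8$. So with probability at least $1-\beta/8$, every reduced walk of cost at most $r$ has loss at most $4D(\Lambda-1)$.

Cut an arbitrary reduced walk into rounds. A round is the longest remaining prefix of cost at most $r$, followed by one more step if one exists. By (2), each round has loss at most $4D\Lambda=H$. Every round but the last costs more than $r$, which gives (4). ∎

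**Lemma 4.9.** *If $D_{\rm edit}(A,B)\le k$ and (4) holds for all reduced walks, then $f^w(B)=f(B)$.*

*Proof.* Take a walk $\omega$ attaining $f(B)$, with an optimal alignment of $S_b$ to $V_b$ in each block. Fix $b^*$, and let $c$ be the cost of the walk in the last assertion of Lemma 4.6. Applying (4) to its two reduced parts and (2) to block $b^*$ gives
$$k\ge f(B)-f(A)\ge c-(2H+Hc/r+4D)\ge\tfrac34c-3H.$$
Thus $c\le2k+4H$.

The offset at the start of $b^*$ is at most, in absolute value, the cost of the part before $b^*$. Inside $b^*$ it changes by at most $f_{b^*}(V_{b^*})\le D_{\rm edit}(U_{b^*},V_{b^*})+2D$. Its absolute value there is thus at most $c+2D\le w$. Since $b^*$ was arbitrary, the whole alignment stays in the band. ∎

*Proof of Theorem 4.1.* Lemmas 4.2 and 4.3 give the resource and privacy bounds.

With probability at least $1-\beta/2$, the event of Lemma 4.4 holds, and (4) holds both for the query $B$ and for the query $A$. Lemma 4.9 then gives $\widetilde z=f(B)-f(A)-\xi$. By (3), (4) and the triangle inequality,
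$$(1-H/r)z-H\le f(B)-f(A)\le z.$$
Since $\Pr[|\xi|\ge\Lambda]\le2r^{-\Lambda}\le\beta/2$, the first guarantee follows.

Except with additional probability $3/r$, we have $\xi=0$ and the second event of Lemma 4.8 holds. The walk $\rho$ in (3) then has loss zero if its cost is at most $r$. Otherwise its loss is at most $2H\,{\rm cost}(\rho)/r$ by (4). The second guarantee follows. ∎

*Proof of Theorem 1.2.* The output is an integer and distances are at most $n$, so we may assume $\gamma\ge1/(2n)$. Apply Theorem 4.1 with $k=n$, $\beta=10^{-3}$ and $r=\lceil2H/\gamma\rceil$. ∎

*Proof of Theorem 1.1.* Define the parameters with $\beta/(2m)$ in place of $\beta$, so that $H=O(\log^2(mn/\beta))$. Let $r=\min\{\lfloor e^{\epsilon/84}\rfloor,4Hk\}$.

If $r<4H$, publish nothing and answer $0$. The error is $z_i\le4Hz_i/e^{\epsilon/84}$.

Otherwise run Algorithm 1 on each string. With probability at least $1-\beta/2$, every error is at most
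$$Hz_i/r+2H\le2Hz_i/e^{\epsilon/84}+3H.$$
Lemma B.2 supplies the claimed time and space bounds at an additional privacy cost of $2$ and an additional failure probability of $\beta/2$. A bit affects only one copy of Algorithm 1, so the total budget is $83\ln r+6\le84\ln r\le\epsilon$. ∎

**Remark 4.10.** Without Appendix B, the same error is obtained with $\widetilde O(mn)$ space and $\widetilde O(mnk)$ preprocessing and query time.

## 5 Lower Bound for Differentially Private Edit Distance

We encode a sum of absolute inner products as an edit distance, and then show that a private release cannot estimate this sum. Both lemmas below are proved in Appendix C.

**Lemma 5.1.** *Let $k\ge2$, $\ell\ge\ln k$ and $1\le N\le c_0\min\{k/\ell,n/\ell^2\}$, where $\ell,N$ are integers and $c_0>0$ is a small absolute constant. There are encodings of $x_1,\ldots,x_N\in\{0,1\}^\ell$ as $A\in\{0,1\}^n$, and of $y_1,\ldots,y_N\in\{\pm1\}^\ell$ as $B\in\{0,1\}^n$, with the following properties. Flipping a bit of some $x_j$ flips exactly one bit of $A$. For a number $E$ depending only on $N$ and $\ell$,*
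$$D_{\rm edit}(A,B)=E-\sum_{j=1}^N|\langle x_j,y_j\rangle+1|\le k.$$

**Lemma 5.2.** *There is an absolute constant $g>0$ such that, for every $\ell\ge1$, there are distributions $\mu_+,\mu_-$ on pairs $(x,y)\in\{0,1\}^\ell\times\{\pm1\}^\ell$ with these properties.*

1. *The mean of $|\langle x,y\rangle+1|$ under $\mu_+$ exceeds its mean under $\mu_-$ by at least $g$. Its variance is $O(1)$ under both.*
2. *If $R$ is an $\epsilon$-DP function of $x$, then the laws of $(R,y)$ under $\mu_+$ and $\mu_-$ have total variation distance $O(\sqrt\ell\,\exp(-\ell e^{-\epsilon}/32))$.*

*Proof of Theorem 1.3.* Let $\ell=\lceil Ce^\epsilon\ln k\rceil$ for a large constant $C$, and let $N=\lfloor c_0\min\{k/\ell,n/\ell^2\}\rfloor$. If $N$ is below a sufficiently large constant, the claim follows from $\alpha+1\ge1$. Otherwise we show that $\alpha\ge gN/4$.

Draw $N$ independent pairs, either all from $\mu_+$ or all from $\mu_-$. Encode them as $A$ and $B$, and let $R$ be the release for $A$.

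Switch the pairs from $\mu_+$ to $\mu_-$ one at a time. Conditioned on all other pairs, $R$ is an $\epsilon$-DP function of $x_j$. By Lemma 5.2(2), the two laws of $(R,B)$ have total variation distance
$$O(N\sqrt\ell\,k^{-C/32})=O(k^{1-C/32})\le0.1.$$

The two means of $D_{\rm edit}(A,B)$ differ by at least $gN$. By Chebyshev's inequality, the distance is within $gN/4$ of its mean with probability at least $0.95$. If $\alpha<gN/4$, comparing the estimate with the midpoint of the means identifies each case with probability at least $2/3-0.05>0.6$. This forces total variation distance greater than $0.2$, a contradiction. ∎

## 6 Conclusion

Up to polylogarithmic factors, the optimal error for private release of edit distances at most $k$ lies between $k/e^{2\epsilon}$ and $k/e^{\epsilon/84}$, as long as these quantities are large. This fixes the privacy budget up to a constant factor for every error between $1$ and $k/\log^3n$.

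Three questions remain open. We have not determined the constant in the exponent. We do not know whether the $\log\log n$ term in Theorem 1.2 is necessary. We also do not know whether our error can be achieved with query time $\widetilde O(mk^2+n)$ for all $\epsilon$.

## References

- [BK15] K. Bringmann, M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. FOCS 2015.
- [CGKM21] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.
- [CKM20] P. Charalampopoulos, T. Kociumaka, S. Mozes. Dynamic string alignment. CPM 2020.
- [DNRR15] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [HLL+24] J. Y.-C. Hu, E. Liu, H. Liu, Z. Song, L. Zhang. On differentially private string distances. arXiv, November 2024.
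- [KPS21] T. Kociumaka, E. Porat, T. Starikovskaya. Small space and streaming pattern matching with $k$ edits. FOCS 2021.
- [KS24] M. Koucký, M. Saks. Almost linear size edit distance sketch. STOC 2024.
- [LV88] G. M. Landau, U. Vishkin. Fast string matching with $k$ differences. JCSS, 1988.
- [MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [Ope26] OpenAI. Edit distance in $\ell_1$: matching bounds up to constants in the exponent. Preprint, github.com/openai/math, 2026.
- [OR07] R. Ostrovsky, Y. Rabani. Low distortion embeddings for edit distance. JACM, 2007.
- [PS21] R. Pagh, N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. ICDT 2021.
- [She11] A. A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
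- [Sta21] N. M. Stausholm. Improved differentially private Euclidean distance approximation. PODS 2021.
- [Ste24] T. A. Steiner. Differentially private approximate pattern matching. ITCS 2024.
- [War65] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. JASA, 1965.

## A Proofs for Edit Distance Data Structure

### A.1 Proof of Lemma 4.4

Step 1 draws at most $2n$ Laplace variables. All have magnitude at most $\Lambda$, except with probability $2ne^{-\Lambda/4}\le\beta/8$. Assume this event.

A block that reaches its threshold has ${\rm per}\ge1$, which proves the first claim. A block that stays open has ${\rm per}\le4\Lambda$. Appending a symbol increases ${\rm per}$ by at most $1$, so ${\rm per}(U_b)\le4\Lambda+1$ for all $b$.

Fix a block $U$ and a pattern length $q$. Every residue class modulo $q$ is nonempty, so at least one of the two choices for each pattern bit causes a mismatch. Hence
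$$\sum_{|P|=q}(2r)^{-d_U(P)}\le\Big(1+\frac1{2r}\Big)^q\le e.$$
In Step 2, the patterns with $d_U(P)>D$ therefore have total weight at most $2re(2r)^{-D}$. The best pattern has weight at least $(2r)^{-8\Lambda-2}$. So the block has more than $D$ defects with probability at most $e(2r)^{3-2\Lambda}\le e^{-\Lambda}$. Summing over blocks adds at most $\beta/16$. ∎

### A.2 Proof of Lemma 4.5

Drop the index $b$. Write $L=|U|$ and $q=|P|$, and let $u_1<\cdots<u_c$ be the defects of $U$.

**The good event.** A *break* is an index $i$ with $V[i]\ne V[i+q]$. The string $V$ is within $r+D$ edits of $P^\infty(0,L]$. For each break $i$, one of these edits must touch $V[i]\cdots V[i+q]$. So there are at most $(q+1)(r+D)$ breaks.

Call a position of $[L]$ *exposed* if it is within distance $T$ of a break. The number of exposed positions is at most
$$(2T+1)(q+1)(r+D)\le21r^2\cdot3r\cdot2r=126r^4.$$
Consider the event that $G=0$, and that $h(v)\ne h(u_j)$ for every $j$ and every exposed $v\ne u_j$. It fails with probability at most
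$$r^{-6}+126r^4\cdot D\cdot r^{-11}\le127r^{-6}\le1/(45r^5).$$

Assume this event. Then $U\in S_b$, so $f_b(U)=0$ and $f_b(V)\le r$. Choose $X\in S_b$ closest to $V$, and fix an optimal alignment of $X$ to $V$. It suffices to prove $D_{\rm edit}(U,V)\le D_{\rm edit}(X,V)$.

**Clusters.** The strings $X$ and $U$ have the same signature, so $X$ has defects $x_1<\cdots<x_c$. Split the indices $1,\ldots,c$ into *clusters* wherever consecutive defects are at least $T$ apart.

The signature records shorter gaps exactly. Hence $X$ and $U$ have the same clusters, and $x_j-u_j$ is constant on each cluster. This constant is a multiple of $q$. Call the cluster *moved* if it is nonzero.

A moved cluster has two properties.

- In both $X$ and $U$, it is at distance at least $T$ from all other clusters and from positions $0$ and $L+1$. Indeed, a smaller distance to either end would be recorded exactly and would fix its position.
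- Its defects in $X$ are not exposed, since $h(x_j)=h(u_j)$ and $x_j\ne u_j$. If it spans $[x,x']$ in $X$, then $V$ has no break in $[x-T,x'+T]$.

**The image of a moved cluster.** On each side of the cluster in $X$, take the adjacent $r+1$ disjoint windows of length $q$. They occupy at most $4r^2<T/2$ positions on each side. The alignment has at most $r$ edits, so on each side some window is untouched.

Let $X(s,t]$ run from the start of an untouched left window to the end of an untouched right window. Let $V(s',t']$ be its image under the alignment. Since $|s-s'|\le r$ and $|t-t'|\le r$, the image contains no break, and so it has period $q$.

The image begins with $P^\infty(s,s+q]$, so it equals $P^\infty(s,s+t'-s']$. It also ends with $P^\infty(t-q,t]$. Since $P$ is primitive,
$$t'-s'\equiv t-s\pmod q.$$
Thus replacing $X(s,t]$ by its image removes the defects of the cluster and changes the length by a multiple of $q$.

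**Transfer to $U$.** The stretches $X(s,t]$ of different moved clusters are disjoint. Replace all of them by their images to obtain a string $W$. If the alignment spends $\kappa$ edits in these stretches, then
$$D_{\rm edit}(W,V)\le D_{\rm edit}(X,V)-\kappa.$$

Translate each stretch by the value $u_j-x_j$ of its cluster. By the first property above, this gives disjoint substrings of $U$, equal as strings to the original stretches. Making the same replacements in $U$ gives a string $W'$ with $D_{\rm edit}(U,W')\le\kappa$.

The strings $W$ and $W'$ have the same length. Each differs from $P^\infty$ exactly at the defects of the unmoved clusters, shifted by the total length change of the moved clusters that precede them. Clusters appear in the same order in $X$ and $U$, so these shifts agree. Hence $W=W'$, and
$$D_{\rm edit}(U,V)\le\kappa+D_{\rm edit}(W,V)\le D_{\rm edit}(X,V).\qquad∎$$

## B Differentially Private Reference String and Fast Queries

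We use the parameters from the proof of Theorem 1.1, so $\Lambda=\lceil4\ln(32mn/\beta)\rceil$. If a valid query exists, all database strings are within $2k$ edits of $A_1$. This lets the curator publish one string close to all of them.

**Lemma B.1.** *Let $m>\Lambda$. There is a $2$-DP algorithm that outputs $Z\in\{0,1\}^n$ in time $\widetilde O(nk^2)$. If $D_{\rm edit}(A_1,A_i)\le2k$ for all $i$, then $D_{\rm ham}(Z,A_1)=\widetilde O(k)$ with probability at least $1-\beta/2$.*

*Proof.* Consider the order-preserving matchings between $[n]$ and $[n]$ that leave at most $2k$ positions unmatched on each side. There are at most $(n+1)^{4k}$ of them. Let $d_i(\pi)$ count the matched positions $u$ with $A_1[u]\ne A_i[\pi(u)]$.

For $i=2,\ldots,\Lambda+1$, sample a matching $\pi_i$ with probability proportional to $e^{-d_i(\pi)/(2\Lambda)}$. Together these samples are $1$-DP. Each is drawn by dynamic programming over $O(nk^2)$ states, which record the position and the number of skips on each side. Between matched pairs, skips in $A_1$ are made first, so that each matching is counted once.

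Set $Z[u]=1$ exactly when
$$\sum_{i:\ \pi_i\text{ matches }u}\big(2A_i[\pi_i(u)]-1\big)+{\rm Lap}(2)>0.$$
Given the matchings, one bit changes at most one sum, by $2$. This step is therefore $1$-DP.

Under the distance assumption, some matching has $d_i\le2k$. So except with probability $e^{-\Lambda}$,
$$d_i(\pi_i)\le2k+2\Lambda\big(4k\ln(n+1)+\Lambda\big)=\widetilde O(k).$$
All the Laplace variables have magnitude below $\Lambda$, except with probability $ne^{-\Lambda/2}$. These failure probabilities total less than $\beta/2$.

Outside these failures, $Z[u]=A_1[u]$ whenever all $\Lambda$ matchings match $u$ to an equal symbol. This covers all but $\widetilde O(k)$ positions. ∎

**Lemma B.2.** *At an additional privacy cost of $2$, the $m$ copies of Algorithm 1 can be preprocessed in time $\widetilde O(mnk^2)$ and space $\widetilde O(mnk)$ so that queries take time $\widetilde O(mk^3+nk)$. For a valid query $B$, except with probability $\beta/2$, the procedure returns the answer of Algorithm 1 for every copy in which $f^w(B)=f(B)$.*

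The equality $f^w(B)=f(B)$ is part of the success event in the proof of Theorem 4.1.

*Proof.* If $m\le\Lambda$, query each copy directly, in total time $\widetilde O(nk)$. Otherwise publish $Z$. On the event of Lemma B.1, $D_{\rm edit}(Z,B)\le k'$ for a known $k'=\widetilde O(k)$.

Build a balanced interval tree over $Z$ with $O(n/k)$ leaves of length at most $k$. For each copy, consider the graph of Lemma 4.2 for the string $Z$, with band $w+k'$. For each tree interval $(s,t]$, store the matrix of shortest-path costs from the nodes at position $s$ to the nodes at position $t$. These matrices have dimension $\widetilde O(k)$.

A leaf matrix is computed by dynamic programming from each source, and an internal matrix by a min-plus product. Each takes $\widetilde O(k^3)$ time. This gives the stated preprocessing time and space, and it uses only published data.

Given $B$, find an alignment with $Z$ of cost at most $k'$ in time $\widetilde O(n+k'^2)$ [LV88]. If there is none, return zeros. The alignment splits $B$ into $O(k')$ pieces. Each is a single symbol or a substring of $Z$ displaced by at most $k'$. Each such substring splits further into $O(\log n)$ tree intervals and at most $2k$ single symbols.

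For each copy, propagate the vector of path costs through these pieces. A tree interval takes $\widetilde O(k^2)$ time and a single symbol takes $\widetilde O(k)$ time. The total is $\widetilde O(k^3)$ per copy.

Every path considered is an alignment of $B$ with a member of $S$. Every alignment in band $w$ for $B$ is considered, because it lies in band $w+k'$ on the displaced substrings. The computed value thus lies between $f(B)$ and $f^w(B)$. Subtract $\tau$ to obtain the answer. ∎

## C Proofs for the Lower Bound

### C.1 Proof of Lemma 5.1

**One gadget.** Let $d=\ell+1$, $\Delta=d+2$, $\kappa=\Delta+d$ and $K=2\kappa+d$. There are $K$ *sites*, with site $i$ centered at position $5Ki$. The first $\kappa$ and last $\kappa$ sites are *anchors*. The middle $d$ sites carry data.

For $x\in\{0,1\}^d$ and $y\in\{\pm1\}^d$, define strings $P_x$ and $Q_y$ of length $5K(K+1)$. They are zero except as follows.

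- $P_x$ has a $1$ at the center of each anchor, and the bit $x[j]$ at the center of data site $j$.
- $Q_y$ has a $1$ at both offsets $\pm\Delta$ from the center of each anchor. It also has a $1$ at offset $y[j]\Delta$ from the center of data site $j$.

We claim that
$$D_{\rm edit}(P_x,Q_y)=K+2\Delta-1-|\langle x,y\rangle|\le3K.\tag{5}$$

Let $s_\pm$ count the indices $j$ with $x[j]=1$ and $y[j]=\pm1$. The two strings have $a=2\kappa+s_++s_-$ and $b=4\kappa+d$ ones, respectively. Suppose that an alignment matches $M$ pairs of ones and inserts or deletes $\zeta$ zeros. Each remaining edit accounts for exactly one unmatched one, so the cost is $a+b-2M+\zeta$. Thus (5) is equivalent to
$$\min(\zeta-2M)=2\Delta-1-4\kappa-2\max\{s_+,s_-\}.\tag{6}$$

For the upper bound, align all sites at offset $+\Delta$, or all at offset $-\Delta$. This takes $\Delta$ insertions at one end and $\Delta$ deletions at the other. The insertions can include the spare $1$ of the outermost anchor. So $\zeta=2\Delta-1$ and $M=2\kappa+s_\pm$.

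For the lower bound, an optimal alignment costs at most $a+b\le3K$. Ones of different sites are at least $5K-\Delta>3K$ apart. Every matched pair of ones therefore lies within a site, at offset $+\Delta$ or $-\Delta$. Let $u$ count the anchors with no matched pair.

*Case 1: $u\ge\kappa$.* Then $M\le\kappa+d$, so $\zeta-2M\ge-2\kappa-2d=2\Delta-4\kappa$.

*Case 2: $u<\kappa$ and all pairs have the same offset.* By symmetry, take it to be $+\Delta$. Suppose that $u_1$ sites precede the first pair and $u_2$ sites follow the last. These are all anchors, so $u_1+u_2\le u$.

Before the first pair there are at least $\Delta$ insertions, of which at most $2u_1+1$ insert ones. After the last pair there are at least $\Delta$ deletions, of which at most $u_2$ delete ones. Hence $\zeta\ge2\Delta-1-2u$. Since $M\le2\kappa-u+s_+$, we get $\zeta-2M\ge2\Delta-1-4\kappa-2s_+$.

*Case 3: both offsets occur.* Consider three stretches: before the first pair, between two consecutive pairs of opposite offsets, and after the last pair. In these stretches, the longer side has at least $\Delta$, $2\Delta$ and $\Delta$ inserted or deleted symbols, respectively.

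The longer sides contain at most two ones per unmatched site, plus one for each of the four stretch ends at a matched pair. So $\zeta\ge4\Delta-2(K-M)-4$, which gives $\zeta-2M\ge2\Delta-4\kappa$.

This proves (6), and hence (5).

**Concatenation.** Append the entry $1$ to each $x_j$ and each $y_j$. Form $A$ from the gadgets $P_{x_j}$ and $B$ from the gadgets $Q_{y_j}$, placing the same separators between consecutive gadgets in both strings.

A separator consists of $6K$ *tags* of the form $110\,v_10\,v_20\cdots v_s0$, where $s=\lceil\log_2 2k\rceil$. All tags have distinct labels $v\in\{0,1\}^s$. For small $c_0$ we have $3KN\le k$, so there are enough labels. The total length is $O(N\ell^2)$, which is at most $n$ for small $c_0$. Pad both strings with zeros to length $n$.

The substring $11$ occurs only at the start of a tag. Each tag therefore occurs exactly once in $B$, at the same position as in $A$.

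Aligning gadget by gadget shows that $D_{\rm edit}(A,B)$ is at most the sum of the gadget distances. Conversely, take an optimal alignment. In each separator of $A$ that has an untouched tag, cut at the start of one such tag. The cut is at the same position in both strings.

A resulting piece with one gadget costs at least that gadget's distance, since common prefixes and suffixes do not affect edit distance. A piece with $t\ge2$ gadgets contains $t-1$ separators in which every tag is touched. It costs at least $6K(t-1)\ge3Kt$, which is at least the sum of its gadget distances.

The distances therefore add. The lemma follows from (5), with $E=N(K+2\Delta-1)\le k$. ∎

### C.2 Proof of Lemma 5.2

For uniform $(x,y)$, let $p(t)$ be the probability that $\langle x,y\rangle=t$. The variable $\langle x,y\rangle+\ell$ is binomial with parameters $2\ell$ and $1/2$. So $p$ is even, is nonincreasing in $|t|$, and satisfies $p(1)=\Omega(\ell^{-1/2})$.

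Let $\theta$ be $\pi/2$ plus the sum of four independent uniform variables on $[-\pi/12,\pi/12]$. Then $|\cos\theta|\le\sqrt3/2$ always. Define the odd function
$$\psi(t)=\mathbb E_\theta[\sin(\theta t)]=\sin(\pi t/2)\Big(\frac{\sin(\pi t/12)}{\pi t/12}\Big)^4,\qquad\psi(0)=0.$$
Let $\mu_\pm$ have density $\max\{\pm\psi(\langle x,y\rangle),0\}/\nu$ with respect to the uniform distribution. Since $\psi$ is odd, both have the same normalizer
$$\nu=\sum_{t>0}p(t)|\psi(t)|=\Theta(p(1)).$$

**Means and variances.** For integers $t>0$, the value $\psi(t)$ is negative only when $t\equiv3\pmod4$. We have $\psi(1)>0.95$, $|\psi(3)|=64/\pi^4<0.66$, and
$$\sum_{t=7,11,\ldots}|\psi(t)|\le(12/\pi)^4\big(7^{-4}+7^{-3}/12\big)<0.15.$$
The difference of the two means is therefore
$$\frac1\nu\sum_tp(t)\psi(t)|t+1|=\frac2\nu\sum_{t>0}p(t)\psi(t)\ge\frac{0.28\,p(1)}{\nu}=\Omega(1).$$
Both second moments are at most $\frac{p(1)}\nu\sum_t|\psi(t)|(|t|+1)^2$. This is $O(1)$, because $|\psi(t)|=O(t^{-4})$.

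**Indistinguishability.** Work under the uniform distribution, where $y$ is independent of $(x,R)$. The total variation distance in question equals
$$\frac1{2\nu}\,\mathbb E_{R,y}\Big|\mathbb E_{x\mid R}\,\psi(\langle x,y\rangle)\Big|\le\frac1{2\nu}\,\mathbb E_{\theta,R,y}\Big|\mathbb E_{x\mid R}\,e^{\mathrm i\theta\langle x,y\rangle}\Big|.\tag{7}$$

Fix $R$ and $\theta$. By privacy and Bayes' rule, each bit of $x$ takes either value with probability at least $\eta=1/(1+e^\epsilon)$, given $R$ and all other bits. By averaging, the same holds given $R$ and only the preceding bits.

Let $x$ and $x'$ be independent samples from the posterior given $R$. Then
$$\mathbb E_y\Big|\mathbb E_{x\mid R}\,e^{\mathrm i\theta\langle x,y\rangle}\Big|^2=\mathbb E_{x,x'}(\cos\theta)^{D_{\rm ham}(x,x')}\le\mathbb E_{x,x'}(7/8)^{D_{\rm ham}(x,x')}\le(1-\eta/8)^\ell.$$
The last step follows by fixing $x'$ and revealing $x$ one bit at a time.

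By Cauchy–Schwarz, (7) is at most $e^{-\eta\ell/16}/(2\nu)$. Since $\eta\ge e^{-\epsilon}/2$ and $1/\nu=O(\sqrt\ell)$, the lemma follows. ∎
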